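# Matrix Polynomial Root Radius Optimization with Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The root radius of a matrix polynomial is the largest modulus of a root of its determinant. We study its infimum over monic $\ell\times\ell$ matrix polynomials of degree $d$ whose coefficients satisfy $k$ arbitrary affine constraints. For every fixed $c$, we give a randomized polynomial-time algorithm that compares this infimum with a given number, for real coefficients, rational data and $k\le c\ell$. The same holds for the root abscissa. Both problems are NP-hard if $\ell^{1+\varepsilon}$ constraints are allowed. The algorithm rests on two descriptions of the closure of the set of feasible determinants, valid for real and complex coefficients. If $k\le\ell^2/100$, all but at most $2k/\ell$ roots are free subject only to their sum, and the others depend on at most $16(k/\ell)^3$ parameters. If $\ell\ge2$ and $d$ is large in terms of $k$ and $\ell$, the constraints restrict the determinant only through Hermite interpolation data whose number does not depend on $d$.

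**Keywords** matrix polynomials · spectral radius · global optimization · pole placement

**Mathematics Subject Classification** 93D15, 15A22, 90C26, 68Q25

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let
$$P(z)=z^dI+A_{d-1}z^{d-1}+\dots+A_0,\qquad A_i\in\mathbb F^{\ell\times\ell}.$$
The determinant of $P$ has $n=\ell d$ roots. Their largest modulus is the *root radius* $\rho(P)$, and their largest real part is the *root abscissa* $\alpha(P)$. These functions govern the stability of a system with $\ell$ channels in discrete and continuous time, respectively. Structural restrictions on a feedback law lead to the problem of minimizing them subject to $k$ affine constraints on the entries of the $A_i$.

Eaton, Grundel, Gürbüzbalaban and Overton [6] studied the scalar case $\ell=1$. They proved that some minimizer of $\rho$ has at most $k-1$ *inactive* roots, meaning roots of less than maximal modulus. They left open the abscissa and the extension to matrices, which they expected to be difficult. They singled out the existence of an efficient global algorithm as the main question.

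We address these three questions together. We show that for fixed $c$, all $\ell$ and $d$, and any $k\le c\ell$ rational constraints on real coefficients, the global optimal value of $\rho$ or $\alpha$ can be compared with a given rational number in randomized polynomial time. No genericity is assumed. With $\ell^{1+\varepsilon}$ constraints the problem is NP-hard.

The reason is that affine constraints have much less influence on a determinant than on a scalar polynomial. When $k\le\ell^2/100$, they act, up to closure, only on the sum of the roots and on a factor of degree at most $2k/\ell$. This factor involves few parameters, and the bound $k-1$ on inactive roots improves to $2k/\ell$. When $\ell\ge2$ and $d$ is large, the constraints act, up to closure, only on a bounded number of values and derivatives of the determinant at fixed points, including infinity. The latter statement is false for $\ell=1$.

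Closures cannot be avoided. For example, the family
$$P(z)=zI-\begin{bmatrix}1+x&x\\y&-1\end{bmatrix},\qquad \det P=z^2-xz-(1+x+xy),$$
is defined by two constraints. It attains the roots $0,x$ for every $x\ne0$, so the infimum of $\rho$ is zero, but $x=0$ gives the roots $\pm1$. Our algorithm concerns the optimal value and does not return a minimizer.

For $\ell=k=1$, explicit solutions were found by Blondel, Gürbüzbalaban, Megretski and Overton [3]. Debus, Riener and Schabert [4] showed that affine slices of the stable scalar polynomials contain members with $O(k)$ distinct roots. The case $\ell=1$ of our algorithm is a direct consequence of their argument. For $d=1$, London and Minc [13] and Hershkowitz [9] solved the problem of prescribing the spectrum together with $n-1$ and $2n-3$ entries, respectively. Helton, Rosenthal and Wang [8] treated generic translates of a complex linear space of matrices. Without a bound on the number of constraints, stabilization is NP-hard, as shown by Löfberg [12] and by Ahmadi, Chaudhry, Narang and Tang [1].

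Section 2 treats one constraint, and Section 3 collects some tools. Sections 4 and 5 prove the structure theorems for large size and large degree. Section 6 gives the algorithm and the hardness result. Section 7 presents examples, and Section 8 lists open questions.

## 2 The Simplest Case

Let $\ell\ge2$ and impose one nontrivial constraint $\sum_i\operatorname{tr}(Z_iA_i)=b$.

If some $Z_i$ is not a multiple of $I$, there are vectors with $y^Tx=0$ and $y^TZ_ix\ne0$. Then $z^dI+tz^ixy^T$ has determinant $z^n$ and is feasible for a suitable $t$.

If all the $Z_i$ are multiples of $I$ and $Z_i\ne0$ for some $i\le d-2$, consider
$$\begin{bmatrix}z&t\\0&z\end{bmatrix}\begin{bmatrix}z^{d-1}&0\\z^i&z^{d-1}\end{bmatrix}\oplus z^dI_{\ell-2}.$$
Its determinant is $z^n$ and its trace is $\ell z^d+tz^i$, so the optimal radius is again zero.

In the remaining case the constraint fixes the sum $\tau=-\operatorname{tr}A_{d-1}$ of the roots, and $(z-\tau/n)^dI$ is optimal. Thus only one kind of single constraint can make the optimal radius positive, in contrast with the scalar case [3].

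## 3 Determinants on Affine Sets

Let $\mathcal H$ be the space of $\ell\times\ell$ matrix polynomials of degree less than $d$. The feasible set is $\mathcal A=P_0+V$, where $P_0$ is monic and $V\subset\mathcal H$ has codimension $k$. Define
$$\Sigma=\operatorname{cl}\{\det P:P\in\mathcal A\}.$$
The infima of $\rho$ and $\alpha$ over $\mathcal A$ equal their infima over $\Sigma$. In this section we work over $\mathbb C$, complexifying $\mathcal A$ if necessary.

### 3.1 Preliminary result for matrix subspaces

Write $E_{ab}$ for the matrix units. The following degeneration is of the kind used in [5, 14].

**Lemma 3.1 (Scaling)** *Let $W\subset\mathbb C^{s\times s}$ be a subspace of codimension at most $k$, and let $T_t=\operatorname{diag}(t^2,t^4,\dots,t^{2^s})$. For all but at most $k$ pairs $\{a,b\}$ with $a\ne b$, both $E_{ab}$ and $E_{ba}$ are limits of elements of $T_tWT_t^{-1}$ as $t\to\infty$.*

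*Proof* Conjugation multiplies the $(a,b)$ entry by $t^{2^a-2^b}$. Off the diagonal these exponents are distinct and nonzero. Order the positions by decreasing exponent and take an echelon basis of $W$. At most $k$ positions are not pivots. If $Y$ has pivot $1$ at $(a,b)$ with $a\ne b$, then $t^{2^b-2^a}T_tYT_t^{-1}\to E_{ab}$. ∎

We call these pairs *good* for $W$.

### 3.2 Results for root perturbations

Let $S=\{\lambda_1,\dots,\lambda_s\}$ consist of simple roots of $\det P$, and choose $u_a\neq0$ with $u_a^TP(\lambda_a)=0$. Call $S$ *independent* if the $u_a$ are linearly independent. Put $\Lambda=\operatorname{diag}(\lambda_a)$. For $x_1,\dots,x_s\in\mathbb C^\ell$, set
$$H(z)=\sum_a\frac{x_au_a^TP(z)}{z-\lambda_a}\in\mathcal H,\qquad Y=(u_a^Tx_b)_{a,b}.\tag{1}$$
Let $W_S$ be the space of matrices $Y$ that arise with $H\in V$. The next formula is the familiar one from partial pole assignment.

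**Lemma 3.2 (Moving selected roots)** *We have*
$$\det(P+H)=\det P\cdot\frac{\det(zI-\Lambda+Y)}{\det(zI-\Lambda)}.\tag{2}$$
*If $S$ is independent, then $W_S$ has codimension at most $k$.*

*Proof* Write $P+H=\big(I+\sum_a x_au_a^T/(z-\lambda_a)\big)P$ and use $\det(I+MM')=\det(I+M'M)$. If $S$ is independent, the map $(x_a)\mapsto Y$ is onto, and $H\in V$ imposes at most $k$ linear conditions on $(x_a)$. ∎

Let $\Omega\subset\mathcal A$ be the Zariski open set on which $\det P$ has the largest number of distinct roots. Continuation along loops in $\Omega$ permutes these roots and defines the *monodromy group* $G$. Its orbits correspond to the irreducible factors of $\det P(z)$ as a polynomial in $(z,P)$.

For each ordered set $S$ of simple roots and each set $J\subset S\times S$, consider the numbers
$$\dim\operatorname{span}\{u_a\},\qquad \dim(W_S\cap\mathbb C^J),\tag{3}$$
where $\mathbb C^J$ is the space of matrices supported on $J$. They do not depend on the scaling of the $u_a$, and they are determined by ranks of matrices that depend algebraically on $P$ and its roots. Hence they are all locally constant over a dense Zariski open subset of $\Omega$, whose points we call *regular*.

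A loop based at a regular point can be moved into the regular set. Therefore, *at a regular point, the numbers (3) are invariant under $G$*. This use of monodromy follows Harris's uniform position principle [7]. If $\mathcal A$ is real, its real regular points are dense in it.

## 4 Matrix Polynomials of Large Size

**Theorem 4.1 (Large size)** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $1\le k\le\ell^2/100$. There is a factorization $\det P=f_P\,g_P$ on $\mathcal A$, where $f_P,g_P$ are monic of degrees $j,N$ and their coefficients are polynomials in $P$ over $\mathbb F$, with the following properties.*

1. *The polynomial $g$ is irreducible over $\mathbb C$ in the variables $(z,P)$, with $N>n/2$ and $jN\le kd$. In particular, $j\le2k/\ell$. The sum $\tau(P)$ of the roots of $g_P$ is affine in $P$.*
2. *The set $\Sigma$ is the closure of the set of products $f_P\,q$, where $P\in\mathcal A$ and $q\in\mathbb F[z]$ is any monic polynomial of degree $N$ with root sum $\tau(P)$.*
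3. *The factor $f_P$ depends on at most $16k^3/(\ell n^2)$ linear functions of $P$. If $k<n/2$, it does not depend on $P$.*

The hypothesis implies $\ell\ge10$. We prove the three parts in turn, working over $\mathbb C$ except in Section 4.2.

### 4.1 The factorization

*Step 1: a large independent set.* Apply Lemma 3.1 to the space of coefficients $H_{d-1}$ of $z^{d-1}$ in the members of $V$. Take a maximal collection of disjoint good pairs $\{a_i,b_i\}$. If $m$ indices remain uncovered, then $\binom m2\le k$, so $m\le\sqrt{2k}+1<\ell/4$.

The matrix $\sum_i i(E_{a_ib_i}+E_{b_ia_i})$ has $s\ge3\ell/4$ simple nonzero eigenvalues. Hence some $H_{d-1}$ with $H\in V$ has at least as many. As $t\to\infty$,
$$t^{-d}(P_0+tH)(tz)\longrightarrow z^{d-1}(zI+H_{d-1}).$$
So $P_0+tH$ has an independent set of $s$ simple roots for large $t$. This is an open condition, so it holds at some regular point $P$.

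*Step 2: transpositions.* Let $S$ be any independent set at $P$, and let $\{a,b\}$ be good for $W_S$. We claim that $G$ contains the transposition of $\lambda_a$ and $\lambda_b$.

Move $\zeta$ from $\lambda_a$ to $\lambda_b$ so that $\zeta$ and $\lambda_a+\lambda_b-\zeta$ remain distinct and avoid the other roots of $\det P$. In (2), the matrix
$$Y=E_{ab}+(\zeta-\lambda_a)(\zeta-\lambda_b)E_{ba}$$
replaces $\lambda_a,\lambda_b$ by these two numbers. Joining this path to $0$ by a segment gives a loop that exchanges the two roots.

Now replace $E_{ab},E_{ba}$ by close approximations in $T_tW_ST_t^{-1}$. Since $T_t$ commutes with $\Lambda$, we get a loop in $W_S$ with the same effect. Lifting it linearly through (1) gives the required loop in $\Omega$.

*Step 3: an invariant class.* Call two simple roots equivalent if they are equal or their transposition lies in $G$. This is an equivalence relation. By Step 2, an independent set contains at most $k$ inequivalent pairs.

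If the largest class within the set from Step 1 has $s_1$ members, then $s(s-s_1)/2\le k$, so $s_1>0.7\ell$. Let $\Gamma$ be the full equivalence class containing these roots.

Suppose that $G$ maps $\Gamma$ to a different class $\Gamma'$. By invariance of (3), $\Gamma'$ also contains an independent set of size greater than $0.7\ell$. We can then form an independent set with $\lceil\ell/5\rceil$ members from each class. It contains at least $\ell^2/25>k$ inequivalent pairs, a contradiction.

Thus $\Gamma$ is an orbit and defines an irreducible factor $g$. Let $f$ be the complementary factor. At every regular point, the set $\Gamma$ of roots of $g_P$ consists of simple roots of $\det P$, the group $G$ contains all permutations of $\Gamma$, and every subset of $\Gamma$ of size at most $0.7\ell$ is independent.

The polynomial $\det P(z)$ has total degree $n$ in $(z,P)$, so $f$ and $g$ have total degrees $j$ and $N$. In particular, $\tau$ is affine.

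*Step 4: the degree bound.* Fix a regular $P$, and define a symmetric bilinear form on $\mathcal H$ by
$$B(H,H')=\sum_{\lambda\in\Gamma}\operatorname{Res}_{\lambda}\operatorname{tr}(P^{-1}HP^{-1}H').$$
For $H\in V$ and small $t$, integration over small circles about $\Gamma$ gives
$$\tau(P+tH)-\tau(P)=-\frac1{2\pi i}\oint\log\det(I+tP^{-1}H)\,dz.$$
The coefficient of $t^2$ is $B(H,H)/2$. Since $\tau$ is affine, $B$ vanishes on $V\times V$, and so $\operatorname{rank}B\le2k$.

Let $v_\lambda$ span $\ker P(\lambda)$ for $\lambda\in\Gamma$. The map $H\mapsto(H(\lambda)v_\lambda)_{\lambda\in\Gamma}$ is onto, because the vectors $(v_\lambda,\lambda v_\lambda,\dots,\lambda^{d-1}v_\lambda)$ are independent eigenvectors of the block companion matrix. Its kernel $\mathcal H_0$ therefore has dimension $\ell j$.

For $H\in\mathcal H_0$, the matrix $HP^{-1}$ is holomorphic at $\Gamma$. Hence $B$ vanishes on $\mathcal H_0\times\mathcal H_0$, and
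$$\ell j-\dim(\mathcal H_0\cap\ker B)\le\tfrac12\operatorname{rank}B\le k.\tag{4}$$

Let $H\in\mathcal H_0\cap\ker B$. The poles of $P^{-1}HP^{-1}$ at $\Gamma$ are at most simple, with residues of the form $v_\lambda w_\lambda^T$. We have $\sum_\lambda w_\lambda^TH'(\lambda)v_\lambda=0$ for all $H'\in\mathcal H$, so all $w_\lambda$ vanish.

Using the Smith form, write $P=LP_2=P_1R$ with polynomial factors, where $\det L$ and $\det R$ are constant multiples of $g_P$. Then $Q=L^{-1}HR^{-1}=P_2(P^{-1}HP^{-1})P_1$ has no finite poles, so it is a polynomial.

We may take $L$ column reduced and $R$ row reduced [10, Chapter 6]. That is,
$$L=L_\infty\operatorname{diag}(z^{\nu_a}),\qquad R=\operatorname{diag}(z^{\nu'_b})R_\infty,$$
where $L_\infty,R_\infty$ are holomorphic and invertible at infinity and $\sum\nu_a=\sum\nu'_b=N$. Since $P$ has degree $d$ and $P_1,P_2$ are nonsingular, all these exponents lie in $[0,d]$. Since $\deg H<d$, we have $\deg Q_{ab}<d-\nu_a-\nu'_b$. Therefore
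$$\dim(\mathcal H_0\cap\ker B)\le\sum_{a,b}\max(d-\nu_a-\nu'_b,0)\le\sum_{a,b}\frac{(d-\nu_a)(d-\nu'_b)}d=\frac{j^2}d.$$
With (4), this gives $jN\le kd$.

If $N\le n/2$, then $N\le2k/\ell$, contrary to $N>0.7\ell$. So $g$ is the unique irreducible factor of degree greater than $n/2$. By uniqueness, it is real or rational whenever $\mathcal A$ is. This proves part 1. ∎

We record one consequence. If $P$ is regular, $S\subset\Gamma$, and $H\in V$ has the form (1), then
$$f_{P+H}=f_P.\tag{5}$$
Indeed, (2) and continuity of the roots give $f_{P+tH}=f_P$ for small $t$, and hence for all $t$.

### 4.2 Assigning the roots of the large factor

Let $P\in\mathcal A$ be regular with coefficients in $\mathbb F$, and let $\psi$ be a monic quadratic factor of $g_P$ over $\mathbb F$. A *move* replaces $\psi$ by $\psi-\eta$ and leaves all other roots fixed. Here $\eta\in\mathbb F$ is arbitrary, except that we require $\eta\ge0$ if $\mathbb F=\mathbb R$ and $\psi$ has nonreal roots. We first show that every move can be realized within $\mathcal A$.

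Let $m$ be the least odd integer greater than $\sqrt k$. Then $2m\le0.6\ell$. Choose $S=\{\lambda_1,\dots,\lambda_{2m}\}\subset\Gamma$ so that $\lambda_m,\lambda_{m+1}$ are the roots of $\psi$. Partition the indices into consecutive blocks of sizes $m-1$, $2$ and $m-1$. As $m-1$ is even, in the real case we can make each block closed under conjugation. Let $J$ be the set of positions strictly above the diagonal blocks.

The $m^2>k$ matrices $E_{ab}$ with $a\le m<b$ are dependent modulo $W_S$, so one of them lies in the span of the others modulo $W_S$. The numbers (3) are invariant under all permutations of $S$, so this is true of $E_{m,m+1}$. Thus $E_{m,m+1}\in W_S+\mathbb C^J$. Exchanging $m$ and $m+1$ preserves $J$, so also $E_{m+1,m}\in W_S+\mathbb C^J$.

Consequently, for any $\sigma,\sigma'\in\mathbb C$, some $H\in V$ of the form (1) has a block upper triangular $Y$ with diagonal blocks
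$$0,\qquad\begin{bmatrix}0&\sigma\\\sigma'&0\end{bmatrix},\qquad0.$$
By (2) and (5), it realizes the move with $\eta=\sigma\sigma'$.

In the real case, choose conjugate null vectors for conjugate roots. Take $\sigma,\sigma'$ real if $\psi$ has real roots, and take $\sigma'=\bar\sigma$ otherwise. Then $\bar H$ also has the form (1), with a block upper triangular matrix having the same diagonal blocks. So $\operatorname{Re}H$ realizes the move.

Let $\widehat\Sigma$ be the closure of the set of pairs $(f_P,g_P)$. By approximation, a move applied to a point of $\widehat\Sigma$ whose second component has simple roots gives another point of $\widehat\Sigma$.

Start from a regular $P$. In the real case, first use moves to make all roots of $g_P$ real, keeping them simple. Next, moves on the pairs $(\lambda_1,\lambda_N),\dots,(\lambda_{N-1},\lambda_N)$ prescribe the first $N-1$ roots in $\mathbb F$. For generic prescribed values, all intermediate roots are simple. By closure, $(f_P,q)\in\widehat\Sigma$ whenever $q$ splits over $\mathbb F$ and has root sum $\tau(P)$.

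Finally, a real polynomial with simple roots and a nonreal pair is one move away from a polynomial with simple roots and fewer nonreal pairs. Induction and closure give every $q$ with root sum $\tau(P)$. Density of the regular points then proves part 2. ∎

### 4.3 The small factor has few parameters

For $\mu\in\mathbb C$, let $V_\mu=\{H(\mu):H\in V\}$. Evaluation at $d$ distinct points is an isomorphism on $\mathcal H$, so the codimensions of the corresponding spaces $V_\mu$ sum to at most $k$. We fix $\mu$ outside a finite set so that:

- $V_\mu$ has codimension at most $k/d$;
- $\det P_0(\mu)\ne0$;
- regular points are dense in $\{P:f_P(\mu)=0\}$.

The last condition excludes only finitely many values, because each irreducible component of the nonregular set lies in this zero set for at most $j$ values of $\mu$.

Let $U$ be the span of all vectors $v$ with $\dim V_\mu v\le\ell/2$. Choosing a basis of such vectors gives
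$$\ell\dim U-k/d\ \le\ \dim(V_\mu|_U)\ \le\ \tfrac12\ell\dim U.$$
Hence
$$\dim U\le\kappa:=2k/n,\qquad\dim(V_\mu|_U)\le k.\tag{6}$$
Define $U'$ in the same way from the transposed space. Let $\mathcal D$ be the algebraic set of those $P\in\mathcal A$ for which $P(\mu)$ has a nonzero right null vector in $U$ or a nonzero left null vector in $U'$.

**Lemma 4.2 (Common roots)** *If $f_P(\mu)=g_P(\mu)=0$, then $P\in\mathcal D$.*

*Proof* Let $\mathcal S$ be an irreducible component of the common zero set. It has codimension at most two in $\mathcal A$, and the gradient of $P\mapsto\det P(\mu)$ on $\mathcal A$ vanishes along it. We claim that at a generic $P\in\mathcal S$ there are nonzero right and left null vectors $v,u$ of $P(\mu)$ with
$$u^TV_\mu v=0.\tag{7}$$

If $P(\mu)$ has corank one, this is the vanishing of the gradient. Suppose the corank is at least two. The rank is locally constant on $\mathcal S$, so $u^TH(\mu)v=0$ for all null vectors and all $H$ tangent to $\mathcal S$. At most two bilinear equations remain. On a pair of two-dimensional complex spaces, two such equations always have a solution with $u,v\ne0$. This proves the claim.

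By generic smoothness, we can choose $v,u$ holomorphically on a small ball in $\mathcal S$. Normalize one coordinate of each to be $1$, and shrink the ball so that their differentials have constant ranks. Let $m$ be the smaller rank.

Take local coordinates and a monomial order that selects terms of lowest degree. The initial monomials of linear combinations of the entries of $v$ include $1$ and $m$ distinct coordinates. The same holds for $u$. Their products give at least $\binom{m+2}2$ distinct monomials, so the matrices $vu^T$ span a space of at least this dimension. By (7), $\binom{m+2}2\le k$, whence $m+2\le\ell/2$.

Suppose the differential of $v$ has rank $m$; the other case is symmetric. For $H$ tangent to $\mathcal S$,
$$H(\mu)v=-P(\mu)\,\partial_Hv.\tag{8}$$
Thus $\dim V_\mu v\le m+2\le\ell/2$, and $v\in U$. So the ball lies in $\mathcal D$, and by irreducibility so does $\mathcal S$. ∎

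Now let $P$ be regular with $f_P(\mu)=0$. We show that $P\in\mathcal D$ by moving a root of $g_P$ onto $\mu$. Take an independent $S\subset\Gamma$ of size $s>\ell/2$. In (1), require
$$H\in V,\qquad H(\mu)U=0,\qquad H(\mu)^TU'=0.$$
By (6), the resulting matrices $Y$ form a space of codimension at most $3k<s^2/2$.

A space of nilpotent matrices is isotropic for the trace form, so it has dimension at most $s^2/2$. Hence some $(\mu I-\Lambda)^{-1}Y$ is not nilpotent. After scaling, $\det(\mu I-\Lambda+Y)=0$. By (2), (5) and Lemma 4.2, $P+H\in\mathcal D$. The conditions on $H(\mu)$ then give $P\in\mathcal D$.

It follows that every component $\mathcal S$ of the hypersurface $\{f_P(\mu)=0\}$ lies in $\mathcal D$. Suppose that its points have right null vectors in $U$; again the other case is symmetric. Choose such a vector $v$ holomorphically near a generic point. Equation (8), now valid on a hyperplane of $V$, gives
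$$\dim V_\mu v\le\dim P(\mu)U+1\le\dim U\le\kappa.$$

Let $U_0$ be the span of the vectors $v\in U$ with $\dim V_\mu v\le\kappa$, and define $U_0'$ similarly. Then $\mathcal S$ lies in the proper algebraic set on which $P(\mu)|_{U_0}$ is not injective. Being a hypersurface, $\mathcal S$ is a component of that set. It is therefore invariant under translation by the connected group
$$V^\mu=\{H\in V:H(\mu)U_0=0,\ H(\mu)^TU_0'=0\},$$
which has codimension at most $2\kappa^2$ in $V$.

On each line parallel to $V^\mu$, the polynomial $P\mapsto f_P(\mu)$ thus vanishes everywhere or nowhere, and so is constant. The monic polynomial $f_P$ is determined by its values at $j$ admissible points $\mu$. It therefore depends on at most $2j\kappa^2\le16k^3/(\ell n^2)$ linear functions. These can be taken real or rational when $f$ is, because $\partial_Hf=0$ is a linear system for $H$ over the same field.

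If $k<n/2$, then $U=U'=0$ by (6), and $f_P$ is constant in $P$. This completes the proof of Theorem 4.1. ∎

**Corollary 4.3 (Optimal values and activity)** *Under the hypotheses of Theorem 4.1,*
$$\inf_{\mathcal A}\rho=\inf_{P\in\mathcal A}\max\Big\{\rho(f_P),\frac{|\tau(P)|}N\Big\},\qquad
\inf_{\mathcal A}\alpha=\inf_{P\in\mathcal A}\max\Big\{\alpha(f_P),\frac{\operatorname{Re}\tau(P)}N\Big\},\tag{9}$$
*where the first term is omitted if $j=0$. Some minimizer of $\rho$ on $\Sigma$ has at most $2k/\ell$ inactive roots.*

*Proof* Among monic polynomials of degree $N$ with root sum $\tau$, both functions are minimized by $(z-\tau/N)^N$. This gives (9).

By compactness of its sublevel sets, $\rho$ attains a minimum $\gamma$ on $\Sigma$. A minimizer is a product $fg$ with $(f,g)\in\widehat\Sigma$. The root sum of $g$ has modulus at most $N\gamma$. It is therefore also the root sum of a monic $q\in\mathbb F[z]$ of degree $N$ with all roots on $|z|=\gamma$. By part 2 and closure, $fq\in\Sigma$. ∎

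## 5 Matrix Polynomials of Large Degree

For a monic polynomial $h$ of degree $\Delta$, write $p\sim_hp'$ if $p-p'$ is divisible by $h$ and has degree at most $n-\Delta$. This means that $p$ and $p'$ have the same Hermite data at the roots of $h$ and the same $\Delta$ leading coefficients.

**Theorem 5.1 (Large degree)** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\ell\ge2$. Put $K=k+\ell^2$ and $\Delta=18K^2\ell^2$, and suppose that $d\ge2\ell\Delta$. There is a monic $h_*\in\mathbb F[z]$ of degree $\Delta$ such that*
$$\Sigma=\operatorname{cl}\{p\in\mathbb F[z]:p\sim_{h_*}\det P\text{ for some }P\in\mathcal A\}.$$

The proof first isolates the constraints that involve only values and derivatives at a few points. It then builds a matrix polynomial with the desired determinant that satisfies these constraints, and corrects the others by a row operation.

*Proof* Regard polynomials of degree at most $m$ as binary forms of degree $m$, and denote their space by $\mathcal F_m$. Counting monicity as $\ell^2$ constraints, $\mathcal A$ has codimension $K$ in $\mathcal F_d^{\ell\times\ell}$. Put $e=2K$.

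*Step 1: the modulus.* Let $f_0$ be the greatest common divisor of the forms $\det P$ for $P\in\mathcal A$. The forms $a$ with $aI\in V$ have codimension at most $K$ in $\mathcal F_d$, so their greatest common divisor has degree at most $K$. Each $a^\ell$ is divisible by $f_0$, since it is the leading coefficient in $t$ of $\det(P_0+taI)$. Hence $\deg f_0\le\ell K$.

For a form $h$, let $\mathcal Z_h$ be the space of complex linear functionals annihilating $V$, restricted to the matrices divisible by $h$. Start with $h=f_0$. If a nonzero member of $\mathcal Z_h$ vanishes on all multiples of $hh'$, for some nonzero complex form $h'$ of degree $2e\ell^2$, replace $h$ by $hh'\overline{h'}$.

Each replacement lowers $\dim\mathcal Z_h$, so there are at most $K$ of them. We end with a form $h$ over $\mathbb F$ for which no replacement is possible, with $f_0\mid h$ and
$$\delta:=\deg h\le\ell K+8K^2\ell^2\le\Delta/2.$$

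We shall prove that
$$P\in\mathcal A,\quad p\in\mathcal F_n,\quad p\equiv\det P\pmod{h^2}\quad\Longrightarrow\quad p\in\Sigma.\tag{10}$$
The theorem follows by taking $h_*$ to be a monic multiple, of degree $\Delta$, of the finite part of $h^2$.

For the rest of the proof, make a real projective change of variable so that $h$ does not vanish at infinity. Congruences can then be read in $\mathbb F[z]$. Choose $e'\in\{2\delta+e,2\delta+e+1\}$ so that $m=d-e-e'$ is even. The hypothesis on $d$ gives
$$m-\delta\ge2e,\qquad d-e-\delta\ge(\ell-1)e'.\tag{11}$$

*Step 2: the construction.* Since $\Sigma$ is closed, we may perturb $P$ and $p$ in (10) so that

(a) $\gcd(\det P,h^2)=f_0$.

Then at most $\delta$ roots of $p$, counted with multiplicity, lie at roots of $h$. Since $e$ and $m$ are even, we can factor over $\mathbb F$:
$$p=q_1\cdots q_\ell\;p_1\cdots p_{\ell-1}\;p_\ell.$$
Here all $q_a\in\mathcal F_e$ and $p_1,\dots,p_{\ell-1}\in\mathcal F_m$ are coprime to $h$, and $p_\ell$ is a form of degree $d-e+(\ell-1)e'$.

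Let $L$ be $\operatorname{diag}(q_1,\dots,q_\ell)$ with its last column replaced by a vector $x\in\mathcal F_e^\ell$ whose last entry is $q_\ell$. Let $r$ be an $(\ell-1)\times\ell$ matrix over $\mathcal F_{e'}$ whose rows satisfy
$$p_ar_a\equiv(L^{-1}P)_a\pmod{h^2},\qquad a<\ell,\tag{12}$$
where the subscript denotes a row.

Keep $q_a,p_a$ fixed for $a<\ell$, and let $(x,P,r)$ vary subject to (12). These triples form an irreducible variety $\mathcal T$. Indeed, division of $r$ by $h^2$ identifies $\mathcal T$ with the product of an open set of vectors $x$, the space $\mathcal A$, and a vector space. We claim that a generic triple satisfies (a) and the following two conditions.

(b) The matrix $r$ has rank $\ell-1$ at every point of the complex projective line outside the roots of $h$.

(c) For every nonzero $Z\in\mathcal Z_h$, the functional $t\mapsto Z(h\,t\,x\,r_1)$ on $\mathcal F_{m-\delta}$ is nonzero.

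*Step 3: proof of the claim.* At a point outside the roots of $h$, the value of $r$ is unrestricted, and rank deficiency has codimension two. There is only a one-dimensional family of points, so (b) holds generically.

For (c), fix $Z\ne0$. There is a position $(a,b)$ such that the functional $t\mapsto Z(hstE_{ab})$ is nonzero for every nonzero complex $s\in\mathcal F_{2e}$. Otherwise the product of $\ell^2$ exceptional forms $s$ would permit another replacement in Step 1. These functionals form a space $\Phi$ of dimension $2e+1$ in the dual of $\mathcal F_D$, where $D=d-\delta-2e$.

Identify $\varphi\in\Phi$ with the polynomial $\hat\varphi(\xi)=\varphi((z-\xi)^D)$. Choose $\xi$ at which the Wronskian of a basis of these polynomials is nonzero, and put $y=(z-\xi)^{e'-e}$. If $\varphi$ vanishes on all multiples of $y$, then $\hat\varphi$ vanishes at $\xi$ to order greater than $m-\delta\ge2e$. This forces $\varphi=0$.

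Let $\mathcal N_Z$ be the cone of all complex pairs $(x,r_1)$ for which the functional in (c) vanishes. Consider the linear space of pairs in which $x$ is supported on entry $a$, with value $s_1$, and $r_1$ is supported on entry $b$, with value $ys_2$, where $s_1,s_2\in\mathcal F_e$. This space has dimension $2e+2$. By the previous paragraph, it meets $\mathcal N_Z$ only where $s_1s_2=0$, a set of dimension $e+1$. Every component of $\mathcal N_Z$ contains the origin, so $\mathcal N_Z$ has codimension at least $e+1$.

Letting $Z$ vary projectively, the pairs violating (c) have codimension at least $e+1-(K-1)>K$. On the other hand, for fixed $x$, the rows $r_1$ permitted by (12) as $P$ varies in $\mathcal A$ form an affine space of codimension at most $K$. So (c) holds generically on $\mathcal T$, and the claim is proved.

*Step 4: completion.* Perturb $(x,P,r)$ over $\mathbb F$ so that (a), (b) and (c) hold. Perturb $p_\ell$ accordingly to retain $p\equiv\det P\pmod{h^2}$. It suffices to realize the resulting $p$ exactly.

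Let $c$ be the column of signed maximal minors of $r$, so that appending a last row $w$ to $r$ gives determinant $wc$. Choose a row $w_0$ over $\mathcal F_{d-e}$ with $w_0\equiv(L^{-1}P)_\ell\pmod{h^2}$. Taking determinants gives
$$w_0c\equiv p_\ell\pmod{h^2}.$$

Let $\gamma$ be the greatest common divisor of the entries of $c$. By (b), its roots are roots of $h$. By (a) and the last congruence, $\gcd(\gamma,h^2)$ divides $f_0$, which divides $h$. Hence $\gamma\mid h$.

Binary forms of degree $D'$ without a common root generate all forms of degree at least $2D'$, as one sees from the Sylvester matrix of two coprime linear combinations. Apply this to the entries of $c/\gamma$. By (11), there is a row $w_1$ over $\mathcal F_{d-e-\delta}$ with
$$w_1c=(p_\ell-w_0c)/h.$$

For $t\in\mathcal F_{m-\delta}$, define
$$P_t=L\begin{bmatrix}p_1r_1\\\vdots\\p_{\ell-1}r_{\ell-1}\\w_0+hw_1+htr_1\end{bmatrix}\in\mathcal F_d^{\ell\times\ell}.$$
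Since $r_1c=0$, we have $\det P_t=p$. Also $P_t\equiv P\pmod h$, and $t$ enters only through the term $htxr_1$. By (c), we can choose $t$ so that $Z(P_t-P)=0$ for every $Z\in\mathcal Z_h$. This linear system is defined over $\mathbb F$, so it has a solution over $\mathbb F$. Then $P_t\in\mathcal A$, which proves (10). ∎

**Remark 5.2** For $\ell=1$ the theorem fails even with one constraint. Its conclusion would force the Hankel matrix formed from the coefficients of that constraint to have rank at most $2\Delta$.

## 6 Optimizing the Root Radius and Abscissa

We now take $\mathbb F=\mathbb R$. The constraints are consistent and are given by full lists of rational coefficients. Time is measured in bit operations.

**Theorem 6.1 (Global optimization)** *For every fixed $c$ there is a randomized polynomial-time algorithm, with error probability at most $1/3$, for the following problem. Given $\ell$, $d$, a rational number $r$, and $k\le c\ell$ affine constraints, decide whether $\inf_{\mathcal A}\rho<r$. The same holds for $\alpha$.*

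In particular, discrete-time and continuous-time stabilizability can be decided. Repetition and bisection give the optimal radius to $b$ binary places in time polynomial in $b$ and the input size.

We use two published results.

- The truth of a first-order sentence over $\mathbb R$ with a fixed number of variables is decidable in time polynomial in its length and in the degrees and coefficient sizes of its polynomials [2].
- Given an evaluation procedure for a multivariate rational polynomial of polynomially bounded degree and coefficient size, one can construct in randomized polynomial time evaluation procedures for its irreducible factors over $\mathbb Q$, each up to a fixed scalar, together with their degrees and multiplicities [11].

We also need a version of the theorem of Debus, Riener and Schabert [4], proved by their method in the appendix. Call a scalar polynomial *stable* if all its roots lie in the relevant region $|z|<r$ or $\operatorname{Re}z<r$.

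**Lemma 6.2 (Few distinct roots)** *If an affine space of real monic polynomials of degree $n$ has codimension at most $m$ and contains a stable polynomial, then it contains a stable polynomial with at most $3m+2$ distinct roots.*

For fixed $m$, such a polynomial is a product of powers of boundedly many real linear and quadratic factors, and there are polynomially many choices of exponents. Its existence can therefore be expressed by a formula of polynomial size with boundedly many variables.

*Proof of Theorem 6.1* The case $k=0$ is trivial. Suppose first that $\ell\ge100c$, so that Theorem 4.1 applies. Parametrize $\mathcal A$ over $\mathbb Q$ and factor $\det P(z)$. Discard the unique factor of degree greater than $n/2$, and normalize the remaining product to obtain $f$.

The total degree of $f$ is at most $2c$, so interpolation recovers all its coefficients in polynomial time. We also obtain $\tau$, since the sum of all $n$ roots is $-\operatorname{tr}A_{d-1}$. By linear algebra, compute
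$$V_0=\{H\in V:\partial_Hf=0,\ \partial_H\tau=0\}.$$
By Theorem 4.1, a complement $V_1$ of $V_0$ in $V$ has dimension at most $16c^3+1$. In (9), we may restrict $P$ to $P_0+V_1$. The question is now a first-order sentence with boundedly many variables.

Now suppose that $\ell<100c$, so that $\ell$, $k$ and $\Delta$ are bounded. If $\ell=1$, apply Lemma 6.2 directly. If $d<2\ell\Delta$, the number of coefficients is bounded and we quantify over them.

In the remaining case Theorem 5.1 applies. We claim that some feasible determinant is stable if and only if
$$\begin{gathered}\text{for every real monic $h$ of degree $\Delta$, there are $P\in\mathcal A$}\\\text{and a stable $p$ with $p\sim_h\det P$.}\end{gathered}\tag{13}$$
Necessity is immediate. For sufficiency, take $h=h_*$ and use the openness of stability. Thus we never need to compute $h_*$.

It remains to write (13) with boundedly many variables. Let $\mathcal M_h$ be the space of matrix polynomials that are divisible by $h$ and have degree at most $d-\Delta$. Modulo $\mathcal M_h$, every $P$ has a monic representative $Q$ involving only the $\Delta$ highest and $\Delta$ lowest powers of $z$. Moreover, $\det Q\sim_h\det P$.

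The class $Q+\mathcal M_h$ meets $\mathcal A$ exactly when $Q$ satisfies every linear combination of the constraints whose linear part annihilates $\mathcal M_h$. This condition uses $k$ universally quantified multipliers. Finally, $p\sim_h\det Q$ imposes at most $2\Delta$ affine conditions on $p$, so Lemma 6.2 applies.

The resulting sentence has boundedly many variables, and its length, degrees and coefficient sizes are polynomially bounded. This completes the proof. ∎

**Proposition 6.3 (More constraints)** *For every $\varepsilon>0$, deciding whether $\inf_{\mathcal A}\rho<1$, or whether $\inf_{\mathcal A}\alpha<0$, is NP-hard for $d=1$ and $k\le\ell^{1+\varepsilon}$.*

*Proof* By [1, Theorems 1 and 5], it is NP-hard to decide whether a rational family $\{A+BKC\}$ of $s\times s$ matrices, with $K$ a free real matrix, has a stable member in either sense. Take $\ell=s^{\lceil1/\varepsilon\rceil}$ and
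$$P(z)=zI-\begin{bmatrix}A+BKC&X\\0&Y\end{bmatrix},$$
where $K,X,Y$ are free. Only the first $s$ columns are constrained, so $k\le s\ell\le\ell^{1+\varepsilon}$. Since $Y$ can be chosen stable, this family has a stable member exactly when the original family does. ∎

## 7 Examples from Feedback Control

Consider a system $(A,B)$ with $\ell$ inputs and $n=\ell d$ states for which $[B,AB,\dots,A^{d-1}B]$ is invertible. In block companion coordinates, the state feedback gains correspond affinely and bijectively to the monic $\ell\times\ell$ matrix polynomials of degree $d$. Theorem 6.1 therefore computes the best closed-loop spectral radius under any $c\ell$ rational affine constraints on the gain. For instance, each actuator may be denied access to its own set of $c$ state variables. The following choices of constraints illustrate the structure theorems.

*Fixed modes.* Set $i<\ell$ columns of $A_0$ to zero and prescribe a nonzero value of $\operatorname{tr}A_{d-1}$. These $i\ell+1$ constraints force $i$ inactive roots at zero. So the order $k/\ell$ in Corollary 4.3 cannot be improved.

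*Cascades.* Require $P$ to be block triangular with blocks of sizes $s$ and $\ell-s$, where $s<\ell/2$. Then $k=s(\ell-s)d$, $j=sd$ and $N=(\ell-s)d$. The bound $jN\le kd$ is attained.

*Symmetry.* For $d=1$, requiring $A_0$ to be real symmetric takes $\ell(\ell-1)/2$ constraints and forces all roots to be real. So the range $k=O(\ell^2)$ in Theorem 4.1 has the right order.

*Matched responses.* For $d\ge2$, the $\ell^2$ constraints $P(1)=P(-1)$ force $p(1)=p(-1)$ for all $p\in\Sigma$. This is the kind of restriction described by Theorem 5.1.

## 8 Concluding Remarks

We have shown that the optimal root radius and abscissa are tractable whenever the number of constraints per channel is bounded. Three questions remain. First, randomness enters only in the factorization of the determinant, and we do not know whether it can be removed. Second, it would be useful to compute a nearly optimal matrix polynomial with controlled coefficient size. Third, Theorems 4.1 and 5.1 do not cover all cases in which $k$ is a small fraction of the number $d\ell^2$ of coefficients. It is natural to ask whether small factors and interpolation data account for all restrictions on the determinant in that range when $\ell\ge2$.

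## Appendix

### A.1 Proof of Lemma 6.2

The roots of the given stable polynomial lie in a closed disk that is centered on the real axis and contained in the stability region. After a real affine change of variable, this is the unit disk. The members of the affine space with all roots in this disk form a compact set. Choose a member $p$ whose coefficient vector has maximal Euclidean norm. Then $p$ is not the midpoint of a segment in the set.

Suppose that $p$ has more than $m$ roots in the open disk, counted with multiplicity. Then some nonzero perturbation of the nonleading coefficients of the corresponding factor preserves the constraints. Small multiples of either sign keep all roots in the disk, a contradiction.

Suppose that $p$ has $s>m$ distinct nonreal conjugate pairs on the circle. Taking each pair once gives a factor $z^s\psi(z+1/z)$, where $\psi$ is monic with $s$ simple roots in $(-2,2)$. Perturbing the $s$ nonleading coefficients of $\psi$ gives the same contradiction.

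Allowing also for the roots $\pm1$, we obtain at most $3m+2$ distinct roots. ∎
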